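# ON THE SOLUTIONS THAT FIRST-ORDER METHODS CAN SELECT IN CONSTRAINED CONVEX MINIMIZATION PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Ceng and Chou [Taiwanese J. Math., 17(3) (2013), 911-936] gave a hybrid method for constrained convex minimization whose limit is the metric projection of the starting point onto a set of solutions. In this paper we determine which other solutions can be selected. We consider smooth convex minimization over a bounded closed convex subset of a separable Hilbert space, and deterministic methods that use function values and gradients of any requested positive accuracy. Let a rule declare some points of each possible solution set acceptable. We prove that some method always converges strongly to an acceptable point if and only if the rule has a selection that is continuous along decreasing sequences of closed convex sets. In that case a hybrid method does so. For exact evaluations, the necessity holds up to a countable set of points. As an application, let $A$ be an everywhere defined maximal monotone operator on a space of dimension at least three. The variational inequality for $A$ over the solution set can be solved by a strongly convergent method on every ball, with exact or approximate evaluations, if and only if, away from its zeros, $A$ has no flat segment and satisfies Browder's condition $(S)_+$. For weak convergence, the first of these two conditions is necessary and sufficient.

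*2020 Mathematics Subject Classification*: 47J25, 47H05, 65K05, 90C25, 90C60.

*Key words and phrases*: Constrained convex minimization, Hybrid method, Hierarchical variational inequality, Maximal monotone mapping, Kadec-Klee property, Strong convergence.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $P_C$ for the metric projection onto $C$. We study the problem

$$\text{minimize }\{f(x):x\in C\},\tag{1.1}$$

where $f$ is convex and has an $L$-Lipschitz gradient. Its solution set is denoted by $\Omega$. When $\Omega\ne\emptyset$ and $0<\lambda<2/L$, the gradient-projection iterates $x_{n+1}=P_C(x_n-\lambda\nabla f(x_n))$ converge weakly to a solution. They need not converge strongly, as Xu [23] deduced from an example of Hundal [12]. Bauschke and Tung [4] recently proved the same for the accelerated method.

In 1968, Haugazeau [11] obtained strong convergence by projecting a fixed point $x$ onto outer approximations of the solution set. This hybrid method was developed by Bauschke and Combettes [2], Nakajo and Takahashi [18], Nadezhkina and Takahashi [17] and Xu [23]. In 2008, Takahashi, Takeuchi and Kubota [21] gave a version in which the outer approximations decrease.

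In 2013, Ceng and Chou [8] combined (1.1) with a fixed point problem and a variational inclusion. Let $S:C\to C$ be $\kappa$-strictly pseudocontractive, $\Phi:C\to H$ be $\alpha$-inverse strongly monotone, and $M$ be maximal monotone with domain $C$. Put $\Gamma=F(S)\cap\Omega\cap(\Phi+M)^{-1}0$, where $F(S)$ is the fixed point set of $S$. From $x_n\in C$ they compute

$$\begin{cases}y_n=P_C(x_n-\lambda_n\nabla f(x_n)),\\ t_n=P_C(x_n-\lambda_n\nabla f(y_n)),\\ \hat t_n=(I+\mu_nM)^{-1}(t_n-\mu_n\Phi t_n),\\ z_n=(1-\alpha_n-\hat\alpha_n)x_n+\alpha_n\hat t_n+\hat\alpha_nS\hat t_n.\end{cases}\tag{1.2}$$

**Theorem 1.1.** (see [8, Theorem 3.1]). *Suppose that $\Gamma\neq\emptyset$, that $\{\lambda_n\}$ and $\{\mu_n\}$ lie in compact subsets of $(0,1/L)$ and $(0,2\alpha]$ respectively, and that $\inf\alpha_n>\kappa$, $\inf\hat\alpha_n>0$ and $\alpha_n+\hat\alpha_n\le1$. Let $x_0=x\in C$, and let $x_{n+1}$ be the projection of $x$ onto*

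$$\{z\in C:\|z_n-z\|\le\|x_n-z\|,\ \langle x_n-z,x-x_n\rangle\ge0\}.$$

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Gamma x$.*

In all these theorems the limit is the solution nearest to $x$. The same is true of the recent accelerated methods with Tikhonov regularization [14]. One often wants a different solution, for instance one that solves a second problem posed on $\Omega$; this is part of the motivation given in [8]. In 2001, Yamada [24] solved variational inequalities over fixed point sets for strongly monotone Lipschitz operators. Weaker assumptions on the second problem were studied by Cabot [7], Moudafi and Maingé [16] and many others. There, convergence of the whole sequence is obtained under additional conditions. This raises the following question.

*Which solutions of (1.1) can be selected by a convergent first-order method, and can any method select more than a hybrid method can?*

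In this paper we answer it for deterministic methods in separable Hilbert spaces. A rule assigns to each possible solution set a subset of acceptable points. Our results are as follows.

(i) For bounded $C$ and approximate evaluations, a rule can be attained if and only if it has a selection $\sigma$ that is continuous along decreasing sequences of closed convex sets. It is then attained by a hybrid method $x_n=\sigma(C_n)$ (Theorem 3.1).

(ii) For bounded $C$ and exact evaluations, the necessity persists up to a countable set of points (Theorem 3.2). For arbitrary $C$ and single-valued rules, the same continuity characterizes what exact methods attain strongly when the problem has one additional real variable (Theorem 3.3).

(iii) In dimension at least three, we characterize the everywhere defined maximal monotone operators whose variational inequality over $\Omega$ can be solved on every ball, both for weak and for strong convergence (Theorem 4.1). For a continuous convex second objective, the difference between the two is exactly the Kadec-Klee property at non-minimizers (Corollary 4.1). That property is a tool in the proof of Theorem 1.1, and here it turns out to be necessary.

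(iv) In infinite dimensions, no translation equivariant choice of a solution can be attained strongly on a ball (Theorem 4.3).

The sufficiency arguments are classical in spirit. They go back to Mosco [15] and Tsukada [22], and Kimura and Takahashi [13] used convergence of sets to analyze hybrid methods. The main contribution is the necessity, which concerns all deterministic methods at once. Its proof combines a resisting oracle in the sense of Nemirovsky and Yudin [19] with two ideas from inductive inference: the locking sequences of Blum and Blum [5], and the use of a least locking sequence to remove dependence on the order of the data [5, 10]. The resulting condition is related to Angluin's criterion [1] and to its topological form [9]. Zhang, Chen, Xu and Zhang [25] proved that zero-respecting methods cannot approximate the optimal value of every convex bilevel problem within a fixed budget. Our negative results allow an unlimited budget and rule out convergence itself. To our knowledge, the characterizations below are new.

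## 2. PRELIMINARIES

From now on $H$ is separable. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $\mathcal K$ be the family of nonempty closed convex subsets of $C$. Normalizing $L=1$, we let $\mathcal F$ be the class of convex functions $f:H\to\mathbf R$ with a $1$-Lipschitz gradient for which (1.1) has a solution. For $f\in\mathcal F$, the mapping $T=P_C(I-\nabla f)$ is nonexpansive and $F(T)=\Omega$; see [3].

**Definition 2.1.** An *exact method* chooses, at step $n$, a point $q_n\in H$, receives $f(q_n)$ and $\nabla f(q_n)$, and outputs a point $x_n\in H$. An *approximate method* also chooses $\delta_n>0$, and receives a number and a vector within distance $\delta_n$ of $f(q_n)$ and $\nabla f(q_n)$. All choices and outputs are arbitrary deterministic functions of the answers received so far.

A method may use unlimited memory and computation, and it knows $C$ completely. Iterations with several evaluations are covered by repeating outputs. An approximate method becomes an exact one when it is given exact answers.

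**Definition 2.2.** A *rule* on a family $\mathcal K_0\subset\mathcal K$ assigns to each $K\in\mathcal K_0$ a nonempty set $\Sigma(K)\subset K$. A *selection* of $\Sigma$ is a mapping $\sigma$ with $\sigma(K)\in\Sigma(K)$ for all $K\in\mathcal K_0$. A method *attains $\Sigma$ strongly (weakly)* if, for every $f\in\mathcal F$ with $\Omega\in\mathcal K_0$ and all admissible answers, $\{x_n\}$ converges strongly (weakly) to a point of $\Sigma(\Omega)$.

The method may depend on $\Sigma$. Its limit may depend on $f$ and on the answers, and not only on $\Omega$.

We write $K_n\downarrow K$ if $K_{n+1}\subset K_n$ and $\bigcap_nK_n=K$. We write $K_n\searrow K$ if $K\subset K_n$ for all $n$ and every weak cluster point of every sequence $u_n\in K_n$ belongs to $K$. For sets in $\mathcal K$, the first relation implies the second.

When strong convergence is considered, put $d(u,v)=\|u-v\|$. When weak convergence is considered, put $d(u,v)=\sum_k2^{-k}|\langle u-v,e_k\rangle|$, where $\{e_k\}$ is an orthonormal basis. Weak convergence implies convergence in the latter metric, and the converse holds on bounded sets.

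For a continuous convex function $g:H\to\mathbf R$, let

$$\hat g(q)=\min_{y\in H}\{g(y)+\tfrac12\|q-y\|^2\}$$

be its Moreau envelope, and let $\operatorname{prox}_gq$ be the minimizer. The function $\hat g$ is convex and has the same minimizers as $g$. Its gradient $I-\operatorname{prox}_g$ is $1$-Lipschitz; see [3].

**Lemma 2.1.** *Let $g\le h$ be continuous convex functions on $H$, and let $p=\operatorname{prox}_gq$. Then*

$$\tfrac12\|\nabla\hat h(q)-\nabla\hat g(q)\|^2\le\hat h(q)-\hat g(q)\le h(p)-g(p).$$

*Proof.* Put $p'=\operatorname{prox}_hq$. By strong convexity,

$$\hat g(q)+\tfrac12\|p'-p\|^2\le g(p')+\tfrac12\|q-p'\|^2\le\hat h(q)\le h(p)+\tfrac12\|q-p\|^2.$$

The last expression equals $\hat g(q)+h(p)-g(p)$. ∎

An *alphabet* is a countable set $\Lambda$ of affine functions $\ell(y)=\langle a,y\rangle-b$ with $\|a\|\le1$ and $|b|\le1$, containing the constant $-1$. Put

$$\Lambda(K)=\{\ell\in\Lambda:\sup\nolimits_K\ell<0\}.$$

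We say that $\Lambda$ *describes* $K$ if $K=\{y\in H:\ell(y)\le0\text{ for all }\ell\in\Lambda(K)\}$. A *word* is a finite sequence in $\Lambda$, and a *$K$-word* is a finite sequence in $\Lambda(K)$. A *text* for $K$ is an infinite sequence in $\Lambda(K)$ in which every element of $\Lambda(K)$ occurs.

**Lemma 2.2.** *If $C$ is bounded, then one alphabet $\Lambda$ describes every $K\in\mathcal K$. Moreover, if $K_n\searrow K$ in $\mathcal K$, then each $\ell\in\Lambda(K)$ belongs to $\Lambda(K_n)$ for all large $n$.*

*Proof.* Let $a$ range over a countable dense subset of the unit ball containing $0$, and let $b$ range over the rationals in $[-1,1]$. If $q\notin K$, some continuous affine function satisfies $\sup_K\ell<0<\ell(q)$. Since $K$ is bounded, we can rescale and perturb it to an element of $\Lambda$ with the same property.

If $\ell\notin\Lambda(K_n)$ for infinitely many $n$, weak compactness gives $u_n\in K_n$ with $\ell(u_n)\ge0$ for these $n$. A weak cluster point $u$ of these points lies in $K$ and satisfies $\ell(u)\ge0$. Hence $\ell\notin\Lambda(K)$. ∎

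Let $A:H\to2^H$ be maximal monotone with $\operatorname{dom}A=H$. For $K\in\mathcal K$, put

$$\mathrm{VI}(K,A)=\{u\in K:\text{ some }\xi\in Au\text{ satisfies }\langle\xi,y-u\rangle\ge0\text{ for all }y\in K\}.$$

Denote the normal cone mapping of $K$ by $N_K$.

**Lemma 2.3.** (see [3, 20]). *The operator $A$ is locally bounded and has closed convex values. Its graph is closed under strong convergence of the first component and weak convergence of the second. The set $A^{-1}0$ is closed and convex, and $A+N_K$ is maximal monotone. If $K$ is bounded, then $\mathrm{VI}(K,A)$ is nonempty, closed and convex. A point $u\in K$ belongs to it if and only if*

$$\langle\eta,y-u\rangle\ge0\quad\text{for all }y\in K,\ \eta\in Ay.\tag{2.1}$$

## 3. STRONG AND WEAK CONVERGENCE THEOREMS

In this section we first extract a continuous selection from an arbitrary convergent method. We then show that a hybrid method attains every such selection.

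**Proposition 3.1.** *Let a method and an alphabet $\Lambda$ be given. There is a countable set $D\subset H$, depending only on these two objects and empty if the method is approximate, with the following property. Suppose that the method attains, strongly or weakly, a rule $\Sigma$ on a family $\mathcal K_0$ of sets described by $\Lambda$. Then $\Sigma$ has a selection $\sigma$ such that $d(\sigma(K_n),\sigma(K))\to0$ whenever $K,K_n\in\mathcal K_0$ satisfy:*

(a) *$K\subset K_n$ for all $n$;*

(b) *each $\ell\in\Lambda(K)$ belongs to $\Lambda(K_n)$ for all large $n$;*

(c) *$K_n\cap D=K\cap D$ for all $n$.*

*Proof.* Extend the method arbitrarily to all finite sequences of answers. The proof has four steps.

**Step 1.** We construct $D$ and, for each $E\subset H$, a mapping $\psi_E$ from words to $H$ with the following property. If $\Lambda$ describes $K\in\mathcal K$ and $\{\ell_n\}$ is a text for $K$, then the points $\psi_{K\cap D}(\ell_1,\dots,\ell_n)$ are, up to repetitions, the outputs of the method on a problem with solution set $K$.

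We read the letters one at a time and define weights $1=c_1\ge c_2\ge\cdots>0$. After reading $\ell_n$, put

$$g_n=\max_{i\le n}c_i\,(\max\{\ell_i,0\})^2.$$

Let $q$ be the first query of the method that has not been answered, and let $p=\operatorname{prox}_{g_n}q$.

Suppose that the method is approximate and requests accuracy $\delta$. We answer with $(\hat g_n(q),\nabla\hat g_n(q))$ and take the largest $c_{n+1}\le c_n$ with

$$c_{n+1}(\|p\|+1)^2\le\min\{\delta,\delta^2/2\}.\tag{3.1}$$

Suppose that the method is exact. We distinguish three cases.

- If $g_n(q)>0$, we answer with $(\hat g_n(q),\nabla\hat g_n(q))$ and take the largest $c_{n+1}\le c_n$ with
$$c_{n+1}(\|p\|+1)^2\le g_n(p).\tag{3.2}$$
This weight is positive. Indeed, $g_n(p)=0$ would give $0\le g_n\le\|\cdot-p\|^2$. Then $\partial g_n(p)=\{0\}$ and $q=p$, contrary to $g_n(q)>0$.
- If $g_n(q)=0$ and $q\in E$, we answer with $(0,0)$ and put $c_{n+1}=c_n$.
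- If $g_n(q)=0$ and $q\notin E$, we leave the query unanswered and put $c_{n+1}=c_n$.

Let $\psi_E(\ell_1,\dots,\ell_n)$ be the latest output of the method, or $0$ if there is none yet.

For an approximate method the construction does not involve $E$, and we put $D=\emptyset$. For an exact method, let $D$ be the set of all queries that arise for some word and some $E$. There are countably many words. For a word of length $n$, the construction depends on $E$ only through at most $n$ yes-or-no decisions. Hence $D$ is countable.

Now let $\{\ell_n\}$ be a text for $K$, let $E=K\cap D$, and put $g=\sup_ng_n$. Since $\ell(y)\le\|y\|+1$ for all $\ell\in\Lambda$, we have

$$g_n(y)\le g(y)\le\max\{g_n(y),\,c_{n+1}(\|y\|+1)^2\}.\tag{3.3}$$

Thus $g$ is a nonnegative continuous convex function. Its zero set is $K$, because $\Lambda$ describes $K$. So $f=\hat g$ belongs to $\mathcal F$ and has solution set $K$.

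By Lemma 2.1, (3.1) and (3.3), all approximate answers are admissible for $f$. In the exact case, (3.2) and (3.3) give $g(p)=g_n(p)$, so Lemma 2.1 shows that answers of the first kind are exact for $f$. Answers of the second kind are exact because $q\in K$. Finally, every query $q$ is eventually answered. Indeed, $q\in D$, so either $q\in E$, or $q\notin K$ and $\ell_i(q)>0$ for some $i$. This proves the stated property.

Fix $E\subset D$ and write $\psi=\psi_E$. In view of (c), it suffices to construct $\sigma$ on the sets $K\in\mathcal K_0$ with $K\cap D=E$. For each such $K$, the values of $\psi$ along any text for $K$ converge to a point of $\Sigma(K)$.

**Step 2.** Call a $K$-word $s$ *$k$-locking for $K$* if

$$d(\psi(s'),\psi(s))\le2^{-k}\quad\text{for every $K$-word $s'$ extending $s$}.$$

We claim that every $K$-word has a $k$-locking extension.

Suppose that some $K$-word has none, and fix a text $\{m_j\}$ for $K$. Starting from that word, repeat the following operation for $j=1,2,\dots$. Append $m_j$. The resulting word is not $k$-locking, so extend it to a $K$-word at which the value of $\psi$ has moved by more than $2^{-k}$. In the limit we obtain a text for $K$ along which $\psi$ is not Cauchy. This is a contradiction.

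**Step 3.** We define the selection. Fix an enumeration of $\Lambda$ and an enumeration of all words. Let $s_0(K)$ be the empty word. For $k\ge1$, let $s_k(K)$ be the first word $s$ such that

1. $s$ properly extends $s_{k-1}(K)$;
2. $s$ is a $K$-word containing every element of $\Lambda(K)$ that is among the first $k$ elements of $\Lambda$;
3. $s$ is $k$-locking for $K$.

Such a word exists by Step 2. The words $s_k(K)$ increase to a text for $K$. Let $\sigma(K)\in\Sigma(K)$ be the limit of $\psi$ along this text. By condition 3,

$$d(\sigma(K),\psi(s_k(K)))\le2^{-k}.\tag{3.4}$$

**Step 4.** Let (a)-(c) hold. We claim that, for each $k$, $s_k(K_n)=s_k(K)$ for all large $n$.

By (a), $\Lambda(K_n)\subset\Lambda(K)$. By (b), any given finite set of letters therefore meets $\Lambda(K_n)$ and $\Lambda(K)$ in the same subset when $n$ is large. So, for a fixed word $s$ and all large $n$, condition 2 holds for $K_n$ exactly when it holds for $K$.

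Suppose that condition 2 holds for $K$. If $s$ is $k$-locking for $K$, then it is $k$-locking for $K_n$ when $n$ is large, because every $K_n$-word is a $K$-word. If $s$ is not $k$-locking for $K$, some $K$-word witnesses this. For large $n$ that witness is a $K_n$-word, so $s$ is not $k$-locking for $K_n$.

Thus, for each fixed $s$ and all large $n$, conditions 2 and 3 together hold for $K_n$ exactly when they hold for $K$. Apply this to the finitely many words up to $s_k(K)$ in the enumeration. The claim follows by induction on $k$.

Now (3.4) gives $d(\sigma(K_n),\sigma(K))\le2^{1-k}$ for all large $n$. Since $k$ is arbitrary, the proof is complete. ∎

We next describe the hybrid method. Let $\{q_n\}$ be a sequence in $C$ having every point of $C$ as a strong cluster point. Let $\|\gamma_n-\nabla f(q_n)\|\le\delta_n$, where $\delta_n\to0$. Starting from $C_0=C$, define

$$\begin{cases}y_n=P_C(q_n-\gamma_n),\\ C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|q_n-z\|^2+\rho_n\},\\ x_{n+1}=\sigma(C_{n+1}),\end{cases}\tag{3.5}$$

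where $\rho_n=\delta_n(2\operatorname{diam}C+\delta_n)$. If the gradients are exact, we take $\delta_n=\rho_n=0$ and allow $C$ to be unbounded. Each $C_n$ is the intersection of $C$ with finitely many closed half-spaces.

**Lemma 3.1.** *For every $f\in\mathcal F$, the sets in (3.5) satisfy $C_n\downarrow\Omega$.*

*Proof.* We have $\|y_n-Tq_n\|\le\delta_n$. For $z\in\Omega$ this gives $\|y_n-z\|\le\|q_n-z\|+\delta_n$, so $z$ belongs to every $C_n$. Conversely, let $z\in\bigcap_nC_n$ and choose $q_{n_i}\to z$. Then $y_{n_i}\to Tz$, and the inequality in (3.5) yields $\|Tz-z\|^2\le0$. ∎

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a separable real Hilbert space, and let $\Sigma$ be any rule on $\mathcal K$. The following are equivalent:*

(i) *some approximate method attains $\Sigma$ strongly;*

(ii) *$\Sigma$ has a selection $\sigma$ with $\sigma(K_n)\to\sigma(K)$ whenever $K_n\searrow K$ in $\mathcal K$;*

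(iii) *$\Sigma$ has a selection $\sigma$ with $\sigma(K_n)\to\sigma(K)$ whenever $K_n\downarrow K$ in $\mathcal K$;*

(iv) *for some selection $\sigma$ of $\Sigma$, the hybrid method (3.5) converges strongly to $\sigma(\Omega)$ for every $f\in\mathcal F$ and all admissible answers.*

*The same equivalences hold with weak convergence throughout.*

*Proof.* Apply Proposition 3.1 to the alphabet of Lemma 2.2. Since $D=\emptyset$, conditions (a)-(c) hold whenever $K_n\searrow K$. Hence (i) implies (ii). Clearly (ii) implies (iii). Lemma 3.1 shows that (iii) implies (iv). Finally, (3.5) with positive $\delta_n$ is an approximate method, so (iv) implies (i). ∎

For a single-valued rule, every other method must even reproduce the trajectories of (3.5).

**Corollary 3.1.** *Let $C$ be bounded, and let an approximate method attain a single-valued rule $\sigma$ on $\mathcal K$ strongly. Given $K_1\supset\cdots\supset K_m$ in $\mathcal K$ and $\varepsilon>0$, there are $f\in\mathcal F$, admissible answers and indices $n_1<\cdots<n_m$ such that $\|x_{n_i}-\sigma(K_i)\|<\varepsilon$ for every $i$.*

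*Proof.* Use the mapping $\psi$ of Step 1. Follow a text for $K_1$ until $\psi$ is within $\varepsilon$ of $\sigma(K_1)$. The word obtained is a $K_2$-word. Continue it as a text for $K_2$ until $\psi$ is within $\varepsilon$ of $\sigma(K_2)$, and so on. The last word extends to a text for $K_m$, which gives $f$ and the answers. ∎

**Theorem 3.2.** *Let $C$ be bounded, and let an exact method attain a rule $\Sigma$ on a family $\mathcal K_0\subset\mathcal K$ strongly (weakly). Then there are a countable set $D$ and a selection $\sigma$ of $\Sigma$ such that $\sigma(K_n)$ converges strongly (weakly) to $\sigma(K)$ whenever $K,K_n\in\mathcal K_0$, $K_n\searrow K$ and $K_n\cap D=K\cap D$ for all $n$.*

*Proof.* Combine Proposition 3.1 and Lemma 2.2. ∎

**Example 3.1.** The set $D$ cannot be omitted. Let $C=[0,1]^2$ and $p_k=(1/k,1)$. Let $\sigma(K)$ be the first $p_k$ that lies in $K$, or $P_K0$ if there is none. An exact method attains this rule. It tests the equations $Tp_k=p_k$ in turn, and until one of them holds it outputs the points $P_{C_n}0$, with $C_n$ as in (3.5). However, the sets $K_n=[0,1/n]\times[0,1]$ decrease to $K=\{0\}\times[0,1]$, while $\sigma(K_n)\to(0,1)\neq\sigma(K)$.

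The method in this example succeeds by guessing a solution exactly. One additional unknown removes that possibility.

**Theorem 3.3.** *Let $C$ be any nonempty closed convex subset of a separable real Hilbert space, and let $\sigma$ be a single-valued rule on $\mathcal K$. The following are equivalent:*

(i) *some exact method for minimization over $C\times[0,1]$ converges strongly to $(\sigma(K),w)$ whenever the solution set has the form $K\times\{w\}$;*

(ii) *$\sigma(K_n)\to\sigma(K)$ whenever $K_n\downarrow K$ in $\mathcal K$.*

*In this case (3.5), with exact gradients, converges strongly to $\sigma(\Omega)$ for every $f\in\mathcal F$.*

*Proof.* Assume (i), and let $K_n\downarrow K$. By separation and the Lindelöf property, there is an alphabet $\Lambda_n$ that describes $K_n$ and satisfies $\Lambda_n(K_n)=\Lambda_n$. On $H\times\mathbf R$, let $\Lambda$ consist of the members of all the $\Lambda_n$, viewed as functions of the first variable, and the functions $(y,s)\mapsto\pm(s-r)/2$ with rational $r\in[-1,2]$.

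For every $w\in[0,1]$, this alphabet describes $K_n\times\{w\}$ and $K\times\{w\}$, and conditions (a) and (b) hold for these sets. The set $D$ of Proposition 3.1 does not depend on $w$. Choose $w$ different from the last coordinate of every point of $D$. Then (c) holds as well, and (ii) follows.

Assume (ii). The last assertion follows from Lemma 3.1. To prove (i), form the sets $C_n$ of (3.5) in $C\times[0,1]$, so that $C_n\downarrow K\times\{w\}$. Let $K_n$ be the image of $C_n$ in $H$. Since $[0,1]$ is compact, $K_n$ is closed and convex, and $K_n\downarrow K$. Output a point $(\sigma(K_n),s_n)\in C_n$. Its first component tends to $\sigma(K)$. Every cluster point of the outputs lies in $K\times\{w\}$, so $s_n\to w$. ∎

**Remark 3.1.** These results differ from Theorem 1.1 and from [21, 23] in the following respects.

(i) The projection is replaced by an arbitrary rule, and the condition on the rule is necessary as well as sufficient.

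(ii) In the setting of Theorem 3.1, any convergent method can be replaced by a hybrid method whose limit depends only on $\Omega$.

(iii) The results concern convergence only and give no rate. Algorithm (3.5) presupposes that $\sigma$ can be evaluated on the sets $C_n$. Randomized methods are not treated, and Theorem 3.2 gives only a necessary condition for exact methods.

## 4. APPLICATIONS

Let $A:H\to2^H$ be maximal monotone with $\operatorname{dom}A=H$, and put $Z=A^{-1}0$. For bounded $C$ we consider the rule $\Sigma_A(K)=\mathrm{VI}(K,A)$. Attaining it means solving the variational inequality for $A$ over the solution set of (1.1).

A segment $[a,b]$ with $a\ne b$ is called *flat* if it is disjoint from $Z$ and

$$\langle\eta,b-a\rangle=0\quad\text{for all }y\in[a,b],\ \eta\in Ay.$$

Following Browder [6], we say that $A$ satisfies $(S)_+$ *at* $a$ if

$$u_n\rightharpoonup a,\quad\xi_n\in Au_n,\quad\limsup_{n\to\infty}\langle\xi_n,u_n-a\rangle\le0\quad\Longrightarrow\quad u_n\to a.$$

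**Lemma 4.1.** *Let $C$ be bounded, and suppose that $A$ has no flat segment. Let $K\in\mathcal K$.*

(i) *If $K\cap Z\ne\emptyset$, then $\mathrm{VI}(K,A)=K\cap Z$. Otherwise $\mathrm{VI}(K,A)$ is a single point.*

(ii) *Let $K_n\downarrow K$ in $\mathcal K$, $x\in H$ and $0<\varepsilon_n\to0$. Then*

$$u_n=\big(I+\varepsilon_n^{-1}(A+N_{K_n})\big)^{-1}x$$

*converges weakly to $u=P_{\mathrm{VI}(K,A)}x$. The convergence is strong if $A$ satisfies $(S)_+$ at every point outside $Z$.*

*Proof.* (i) Let $v\ne v'$ be two solutions with $v\notin Z$. For $y$ strictly between them and $\eta\in Ay$, apply (2.1) to both solutions. This gives $\langle\eta,v'-v\rangle=0$. Since $Z$ is closed, a short subsegment near $v$ is flat, which is impossible. So a solution outside $Z$ is the only solution. Every point of $K\cap Z$ is a solution, and (i) follows.

(ii) There are $\xi_n\in Au_n$ such that

$$\langle\xi_n,u_n-y\rangle\le\varepsilon_n\langle x-u_n,u_n-y\rangle\quad\text{for all }y\in K_n.\tag{4.1}$$

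By monotonicity, $\limsup_n\langle\eta,u_n-y\rangle\le0$ for $y\in K$ and $\eta\in Ay$. So, by (2.1), every weak cluster point of $\{u_n\}$ lies in $\mathrm{VI}(K,A)$.

Suppose that $K\cap Z\ne\emptyset$. Then $u\in Z$, so $\langle\xi_n,u_n-u\rangle\ge0$. Now (4.1) gives $\|u_n-u\|^2\le\langle x-u,u_n-u\rangle$. The upper limit of the right side is at most $0$, because $u$ is the projection of $x$ onto $\mathrm{VI}(K,A)$. Hence $u_n\to u$.

Suppose that $K\cap Z=\emptyset$. Then $u_n\rightharpoonup u$ by (i), and (4.1) gives $\limsup_n\langle\xi_n,u_n-u\rangle\le0$. Condition $(S)_+$ at $u$ yields $u_n\to u$. ∎

**Theorem 4.1.** *Let $H$ be a separable real Hilbert space with $\dim H\ge3$, and let $A$ be maximal monotone with $\operatorname{dom}A=H$. The following are equivalent:*

(i) *for every closed ball $C$, some exact method attains $\Sigma_A$ strongly;*

(ii) *for every nonempty bounded closed convex $C$, some approximate method attains $\Sigma_A$ strongly;*

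(iii) *$A$ has no flat segment and satisfies $(S)_+$ at every point outside $A^{-1}0$.*

*With "weakly" in place of "strongly", (i) and (ii) are each equivalent to the absence of flat segments.*

*Proof.* In both versions, the stated condition on $A$ implies (ii): use the sets $C_n$ of (3.5) and output the points of Lemma 4.1(ii). Clearly (ii) implies (i). We prove the necessity in four steps.

**Step 1.** We derive a local estimate at a point $a\notin Z$.

Separating $0$ from $Aa$, we find $v_0$ with $\|v_0\|=1/2$ and $c>0$ such that $\langle\eta,v_0\rangle\ge3c$ for all $\eta\in Aa$. By Lemma 2.3 there is $N>0$ such that, for every sufficiently small $\rho>0$,

$$\|\eta\|\le N\quad\text{and}\quad\langle\eta,v_0\rangle\ge2c\qquad\text{whenever }\|y-a\|\le\rho,\ \eta\in Ay.$$

Let $V$ be the open ball with center $v_0$ and radius $\min\{1/2,c/N\}$. Consider

$$p=y-tv,\qquad\|y-a\|\le\rho/2,\quad0<t\le\rho/2,\quad v\in V.$$

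Let $\eta\in Ap$, $\|b-a\|\le\rho$ and $\xi\in Ab$. The choice of $V$ and the inequality $\langle\xi-\eta,b-p\rangle\ge0$ give

$$\langle\eta,v\rangle\ge c,\qquad\langle\eta,b-y\rangle\le\langle\xi,b-y\rangle+2Nt.\tag{4.2}$$

Below, $C$ is the closed ball with center $a$ and radius $\rho$. Given an exact method that attains $\Sigma_A$ on this ball, we let $D$ and $\sigma$ be as in Theorem 3.2.

**Step 2.** Let $G$ be a point or a segment in $C$. Let $p\in C$, and put $K=\operatorname{conv}(G\cup\{p\})$. We record two facts.

First, suppose that some $\eta\in Ap$ satisfies

$$\langle\eta,y'-p\rangle>0\quad\text{for all }y'\in G.\tag{4.3}$$

Then $\mathrm{VI}(K,A)=\{p\}$. Indeed, every $u\in K\setminus\{p\}$ satisfies $\langle\eta,p-u\rangle<0$, which violates (2.1).

Second, $K\cap D=G\cap D$ unless $p$ lies in the affine hull of $G\cup\{q\}$ for some $q\in D$. These hulls are countably many and have dimension at most two. By Baire's theorem, for fixed $y$ and $t$ we can choose $v\in V$ so that $p=y-tv$ avoids all of them. We always choose $v$ in this way.

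**Step 3.** We claim that a flat segment excludes weak attainment.

Let $a$ be its midpoint and $e$ a unit vector in its direction. Take $\rho$ so small that $a\pm\rho e$ belong to the segment. Choose $0<h\le\rho/2$ with $8Nh/\rho<c$, and put $G=[a-he,a+he]$.

For $y\in G$, apply (4.2) with $b=a\pm\rho e$. Since $\langle\xi,b-y\rangle=0$, we obtain $|\langle\eta,e\rangle|\le4Nt/\rho$. Hence, for all $y'\in G$,

$$\langle\eta,y'-p\rangle=\langle\eta,y'-y\rangle+t\langle\eta,v\rangle\ge(c-8Nh/\rho)\,t>0.$$

Take $p_n=a+(-1)^nhe-t_nv_n$ with $0<t_n\le\rho/2$ and $t_n\to0$, and put $K_n=\operatorname{conv}(G\cup\{p_n\})$. Then $K_n\searrow G$. By Step 2, $K_n\cap D=G\cap D$ and $\sigma(K_n)=p_n$. But $\{p_n\}$ does not converge weakly, which contradicts Theorem 3.2.

**Step 4.** We claim that the failure of $(S)_+$ at a point $a\notin Z$ excludes strong attainment.

Passing to a subsequence, we have $u_n\rightharpoonup a$ and $\xi_n\in Au_n$ with $\inf_n\|u_n-a\|>0$ and $\limsup_n\langle\xi_n,u_n-a\rangle\le0$. Choose $\tau\in(0,1)$ so that $w_n=\tau(u_n-a)$ satisfies $\|w_n\|\le\rho$ for all $n$. Let $\zeta_n\in A(a+w_n)$. Monotonicity gives

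$$\langle\zeta_n,w_n\rangle\le\tau\langle\xi_n,u_n-a\rangle.$$

After discarding finitely many terms, we can therefore choose $0<t_n\le\rho/2$ with $t_n\to0$ and $\langle\zeta_n,w_n\rangle\le Nt_n$.

Fix $0<\theta\le1/2$ with $5N\theta<c$. Put $p_n=a+\theta w_n-t_nv_n$, and let $\eta_n\in Ap_n$. Applying (4.2) with $y=a+\theta w_n$ and $b=a+w_n$, we get

$$\langle\eta_n,w_n\rangle\le\langle\zeta_n,w_n\rangle+\frac{2Nt_n}{1-\theta}\le5Nt_n.$$

Consequently,

$$\langle\eta_n,a-p_n\rangle=-\theta\langle\eta_n,w_n\rangle+t_n\langle\eta_n,v_n\rangle\ge(c-5N\theta)\,t_n>0.$$

So (4.3) holds for $G=\{a\}$. The segments $K_n=[a,p_n]$ satisfy $K_n\searrow G$, $K_n\cap D=G\cap D$ and $\sigma(K_n)=p_n$. Theorem 3.2 gives $p_n\to\sigma(G)=a$. This contradicts $\inf_n\|w_n\|>0$ and completes the proof. ∎

**Corollary 4.1.** *Let $H$ be separable with $\dim H\ge3$, and let $\varphi:H\to\mathbf R$ be continuous and convex. Consider the rule that accepts the minimizers of $\varphi$ over $\Omega$, and either exact or approximate methods.*

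(i) *The rule can be attained weakly on every ball if and only if $\varphi$ is constant on no nondegenerate segment, other than segments of minimizers of $\varphi$.*

(ii) *It can be attained strongly on every ball if and only if, in addition, $\varphi$ has the Kadec-Klee property at every $a$ that does not minimize $\varphi$; that is, $u_n\rightharpoonup a$ and $\varphi(u_n)\to\varphi(a)$ imply $u_n\to a$.*

*Proof.* Take $A=\partial\varphi$. The function $\varphi$ is constant on every flat segment. Conversely, if $\varphi$ is constant on a nondegenerate segment of non-minimizers, then every nondegenerate closed segment in its relative interior is flat. This proves (i).

It remains to show that the Kadec-Klee property at $a$ is equivalent to $(S)_+$ at $a$. Under the premises of $(S)_+$, the inequality $\varphi(u_n)\le\varphi(a)+\langle\xi_n,u_n-a\rangle$ and weak lower semicontinuity give $\varphi(u_n)\to\varphi(a)$. So the Kadec-Klee property implies $(S)_+$.

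Conversely, let $u_n\rightharpoonup a$ and $\varphi(u_n)\to\varphi(a)$. Put $m_n=(u_n+a)/2$ and take $\xi_n\in\partial\varphi(m_n)$. Then

$$\langle\xi_n,m_n-a\rangle=\langle\xi_n,u_n-m_n\rangle\le\varphi(u_n)-\varphi(m_n),$$

and the upper limit of the right side is at most $0$. So $(S)_+$ gives $m_n\to a$, and hence $u_n\to a$. ∎

**Remark 4.1.** The following consequences hold in dimension at least three, with attainment required on every ball.

(i) No deterministic first-order method always converges to a solution that minimizes a given nonzero linear functional. In $\mathbf R^m$, none always converges to a solution of least $\ell^1$-norm. In finite dimensions the distance to the set of such solutions can be driven to zero, as the first part of the proof of Lemma 4.1(ii) shows. What fails is convergence of the iterates.

(ii) Let $\varphi(y)=\|By-b\|^2$, where $B\ne0$ is a bounded linear operator. Weak attainment is possible exactly when $B$ is injective. Strong attainment is possible exactly when $B$ is bounded below. Indeed, if $B$ is injective but not bounded below, there are unit vectors $w_n$ with $Bw_n\to0$. They tend weakly to $0$, so the points $a+w_n$ violate the Kadec-Klee property. For quadratic objectives of this form, the usual assumption of strong convexity is therefore necessary.

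(iii) A nearest solution with respect to an equivalent norm can be attained strongly exactly when that norm is strictly convex and has the Kadec-Klee property.

The dense sequence in (3.5) is not needed for strong attainment of $\Sigma_A$. We show this for the problem of Ceng and Chou.

**Theorem 4.2.** *Let the data and parameters be as in Theorem 1.1, with $C$ bounded. Let $A$ be an everywhere defined maximal monotone operator satisfying condition (iii) of Theorem 4.1, and let $0<\varepsilon_n\to0$. Put $x_0=x\in C$ and $C_0=C$. Compute $y_n$ and $z_n$ by (1.2), and set*

$$\begin{cases}C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=\big(I+\varepsilon_n^{-1}(A+N_{C_{n+1}})\big)^{-1}x.\end{cases}$$

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_{\mathrm{VI}(\Gamma,A)}x$.*

*Proof.* We use two facts from the proof of [8, Theorem 3.1]. Both hold for any bounded sequence $\{x_n\}$ in $C$. First, $\|z_n-z\|\le\|x_n-z\|$ for all $z\in\Gamma$; this is inequality (3.2) there. Second, if $x_n-z_n\to0$, then $x_n-y_n\to0$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$; this is shown in Steps 3 and 4 there.

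By the first fact, $C_n\downarrow K$ for some $K\supset\Gamma$. Lemma 4.1 gives $x_n\to u=P_{\mathrm{VI}(K,A)}x$. Since $u\in C_{n+1}$, we have $\|z_n-u\|\le\|x_n-u\|\to0$. By the second fact, $y_n\to u$ and $u\in\Gamma$.

If $K\cap Z\ne\emptyset$, then $u=P_{K\cap Z}x$ lies in the smaller set $\Gamma\cap Z=\mathrm{VI}(\Gamma,A)$, so it is the projection of $x$ onto that set. Otherwise $\mathrm{VI}(\Gamma,A)$ is a single point, and it contains $u$. ∎

For $A=0$, Theorem 4.2 is the shrinking version of Theorem 1.1 on bounded sets.

Finally, the projection $P_\Omega x$ depends on a reference point $x$. One might hope to select instead a center of $\Omega$, defined without such a point. In infinite dimensions this is impossible.

**Theorem 4.3.** *Let $H$ be separable and infinite-dimensional, and let $C$ be a closed ball of positive radius. Let $\sigma$ be a single-valued rule on the family of points and segments in $C$. Suppose that $\sigma(K+v)=\sigma(K)+v$ whenever $K$ and $K+v$ belong to this family. Then no exact method attains $\sigma$ strongly.*

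*Proof.* Suppose that one does, and let $D$ be as in Theorem 3.2. Choose $a\notin D$ in the interior of $C$. Perturbing a small multiple of an orthonormal sequence, choose $v_n\rightharpoonup0$ such that $\inf_n\|v_n\|>0$, $a\pm v_n\in C$, and $v_n\notin\mathbf R(q-a)$ for every $q\in D$.

The segments $K_n^{\pm}=[a,a\pm v_n]$ avoid $D$ and satisfy $K_n^\pm\searrow\{a\}$. Hence $\sigma(K_n^\pm)\to a$. But $K_n^+=K_n^-+v_n$, so $v_n=\sigma(K_n^+)-\sigma(K_n^-)\to0$. This is a contradiction. ∎

In particular, in this setting no deterministic first-order method always converges strongly to the Chebyshev center of the solution set, even if that set is known to be a point or a segment.
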